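\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{example}{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\sm}{\smallsetminus}

\begin{document}
\begin{frontmatter}

\title{Exponential lower bounds for linear tests on clade probabilities under the coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the multispecies coalescent, the probabilities of clades on gene trees determine the species tree topology. The published proofs use linear combinations of exponentially many clade probabilities, while greedy consensus, which compares them two at a time, is statistically inconsistent. We ask how short a successful linear test can be.

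We first show that the $2^{k-1}$-term invariants of Allman, Degnan and Rhodes are, up to scaling, exactly the shortest non-zero linear invariants shared by all binary species trees with a given proper clade of $k\ge4$ taxa. If the subtree on the clade is known, shorter invariants can exist. Even so, we construct three binary topologies on $n$ taxa for which a consistent linear test needs $\Theta(\varphi^{n/2})$ terms, where $\varphi$ is the golden ratio. A method that sees only the signs of finitely many linear combinations, each of $2^{o(n)}$ clade frequencies, is inconsistent for large $n$, and in the worst case recovers at most $1/3+o(1)$ of the rooted triples. If edge lengths may vary between loci, then any deterministic method, linear or not, must in the worst case inspect $\Omega(\varphi^{n/2})$ clade probabilities to determine the topology from them.
\end{abstract}

\end{frontmatter}

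\section{Introduction}

Genes sampled from the same set of species often have different evolutionary trees. One source of this disagreement is incomplete lineage sorting, for which the standard model is the \emph{multispecies coalescent} \cite{RY,DS}. Since there are too many gene tree topologies for their individual probabilities to be estimated, many methods of species tree inference work with summaries. Among the most familiar are the frequencies with which sets of taxa appear as \emph{clades}.

The simplest uses of clade frequencies are not enough. Greedy consensus, which accepts compatible clades in order of frequency, can converge to the wrong tree \cite{DDBR}. Allman, Degnan and Rhodes \cite{ADR11} showed that clades of probability above $1/3$ are always on the species tree, but these may leave the tree unresolved. They then proved that clade probabilities identify a binary species tree topology for generic edge lengths, by associating to each clade of $k$ taxa certain linear invariants with $2^{k-1}$ terms. They proposed a hybrid approach, in which frequent clades are accepted outright and invariants decide the others.

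The same authors later removed the genericity assumption \cite{ADR13}, by proving that the STAR method \cite{LYPE} is consistent and depends only on clade frequencies. Comparing two STAR distances with a taxon in common amounts to combining $2^{n-2}$ clade frequencies, where $n$ is the number of taxa. The general invariants for split probabilities in \cite{ADR18} are also exponentially long. In contrast, rooted triple probabilities need only be compared two at a time. One might hope that better constructions would give short tests for clades as well. The inconsistency results of \cite{DDBR,ADR18} concern particular algorithms, and we know of no earlier lower bound on the length of such tests.

\medskip

We show that exponential length cannot be avoided. In Section \ref{sec:short} we prove that the invariants of \cite{ADR11} are exactly the shortest linear ones that hold for all binary species trees with a given proper clade of at least four taxa. This does not settle the question, since a method could first learn the subtree on a candidate clade and then use an invariant suited to that subtree. Indeed, Section \ref{sec:cat} shows that for a caterpillar subtree the count $2^{k-1}$ can be reduced to twice the Fibonacci number $F_k$.

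Our main result, in Section \ref{sec:main}, limits all such savings. We join $r\ge3$ large caterpillars at a common root, all but the smallest having $k$ or $k+1$ taxa. Every linear invariant of this tree with at most $F_{k+1}-3$ terms then holds for \emph{all} ways of resolving the root. For $r=3$, with one caterpillar of bounded size, the bound has order $\varphi^{n/2}$, where $\varphi=(1+\sqrt5)/2$, and it is sharp up to a constant factor.

Section \ref{sec:inf} draws two consequences. First, a method based on the signs of finitely many linear combinations of clade frequencies is inconsistent unless one of the combinations has $\Omega(\varphi^{n/2})$ terms. This covers every method that uses only the ranking of the clades, as well as hybrid methods whose invariants are short. Second, suppose that edge lengths in coalescent units may differ between loci, as when effective population size varies along the genome. The full set of clade probabilities still determines the topology. However, $\Omega(\varphi^{n/2})$ of them may have to be inspected, even if they are chosen adaptively and known exactly.

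\medskip

Several ideas come from earlier work. Conditioning on the lineages that leave a subtree, and then using their exchangeability, is the technique of \cite{ADR11}. Our polynomial encoding of those lineages is a variant of the classical moment duality between the coalescent and the Wright--Fisher diffusion. For models of sequence evolution, the duality between linear tests and indistinguishable mixtures is due to \v Stefankovi\v c and Vigoda \cite{SV}, who also observed that a linear test must vanish on the unresolved tree; see also \cite{MS}. The main difficulty here is that the invariants constructed in \cite{ADR11} do not always span all linear invariants, as the computations in Appendix B of that paper show. A lower bound must therefore exclude short invariants of unknown origin too.

\section{Definitions}

Let $\cX$ be a set of $n$ taxa. A \emph{species tree} $\sigma=(\psi,\lambda)$ consists of a rooted topology $\psi$ on $\cX$ and positive, finite lengths $\lambda$ for its internal edges. One lineage is sampled from each taxon, and we give it the same name as the taxon. Within each edge, and in the population above the root, every pair of lineages coalesces at rate 1. Each rooted binary gene tree then has positive probability. This probability is a polynomial in the $\exp(-\lambda_i)$ \cite{DS}, so it extends continuously to edge lengths $0$ and $\infty$.

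For $\cS\subseteq\cX$, let $\PP(\cS)=\PP_\sigma(\cS)$ be the probability that $\cS$ is a clade on the gene tree, that is, the set of leaves below one of its nodes. Call $\cS$ \emph{non-trivial} if $2\le|\cS|\le n-1$.

\begin{defn}
A \emph{linear form} is an expression $L=c+\sum_{\cS}f(\cS)\PP(\cS)$ with real coefficients, where $f(\cS)=0$ unless $\cS$ is non-trivial. Its \emph{length} is the number of sets with $f(\cS)\ne0$. It is an \emph{invariant} of $\psi$ if it vanishes on $(\psi,\lambda)$ for every $\lambda$.
\end{defn}

\begin{thm}[{\cite[Theorem 6]{ADR11}}]\label{thm:adr}
Let $\cA$ be a clade on $\psi$, let $a,b\in\cA$ be distinct, and let $\emptyset\ne\cC\subseteq\cX\sm\cA$. Then the following is an invariant of $\psi$:
\begin{equation}\label{eq:adr}
\sum_{\cS\subseteq\cA\sm\{a,b\}}\big(\PP(\cS\cup\{a\}\cup\cC)-\PP(\cS\cup\{b\}\cup\cC)\big).
\end{equation}
\end{thm}

If $m$ lineages enter a population of infinite duration, then $j$ specified ones, with $1\le j<m$, form a clade with probability
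\begin{equation}\label{eq:p}
p(j,m)=\frac{2m}{j(j+1)}\binom mj^{-1};
\end{equation}
see \cite{R03} or \cite[Lemma 4.2]{ZDS}. Fibonacci numbers are indexed so that $F_1=F_2=1$.

\section{Shortest invariants for a clade}\label{sec:short}

We begin with invariants that, like \eqref{eq:adr}, assume nothing about the species tree except the presence of one clade.

\begin{thm}\label{thm:short}
Let $\cA\subsetneq\cX$ have $k\ge4$ elements. A non-zero linear form that is an invariant of every binary topology with clade $\cA$ has length at least $2^{k-1}$. Equality holds if, and only if, it is a scalar multiple of a form \eqref{eq:adr} for $\cA$.
\end{thm}

\begin{proof}
Making all edges infinite gives $c+\sum f(\cS)=0$, summed over the clades of any binary tree with clade $\cA$. For disjoint non-empty $\cS_1,\cS_2,\cS_3\subseteq\cA$, compare two such trees that differ only in containing $((\cS_1,\cS_2),\cS_3)$ or $((\cS_1,\cS_3),\cS_2)$. This gives $f(\cS_1\cup\cS_2)=f(\cS_1\cup\cS_3)$. Thus $f$ agrees on any two subsets of $\cA$ that meet but are not nested. It therefore takes a single value $\alpha$ on all proper subsets of $\cA$ with at least two elements. Treating $\cA$ as one taxon shows likewise that $f$ takes a single value $\beta$ on the non-trivial sets that strictly contain $\cA$ or are disjoint from it. Let $\gamma=f(\cA)$.

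Fix $\emptyset\ne\cD\subseteq\cX\sm\cA$, and set $g(\cS)=f(\cS\cup\cD)-\gamma$ for $\emptyset\ne\cS\subsetneq\cA$. Given a partition of $\cA$ into $\cS_1,\dots,\cS_q$, take a species tree in which subtrees on $\cS_1,\dots,\cS_q,\cD$ share a parent, all other nodes are binary, and all edges are infinite. This is a limit of binary trees with clade $\cA$. Its gene tree is random only in how these $q+1$ lineages coalesce. By comparison with a binary resolution having clade $\cA$, the expected sum of $f$ over the random clades is $(q-2)\alpha+\gamma$.

Write $\Sigma_q=\sum_ig(\cS_i)$. For $q=2$ we obtain $\Sigma_2=0$, so $g(\cA\sm\cS)=-g(\cS)$. Using this and Eq.~\eqref{eq:p}, the cases $q=3,4$ read
\begin{align*}
\tfrac29(3\alpha+3\gamma+\Sigma_3)+\tfrac16(4\gamma-\Sigma_3)&=\alpha+\gamma,\\
\tfrac16(6\alpha+4\gamma+\Sigma_4)+\tfrac1{12}(4\alpha+6\gamma)+\tfrac1{10}(5\gamma-\Sigma_4)&=2\alpha+\gamma.
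\end{align*}
Hence $\Sigma_3=6(\alpha-\gamma)$ and $\Sigma_4=10(\alpha-\gamma)$. Adding the first relation for $\cS_1,\cS_2,\cS_3\cup\cS_4$ to that for $\cS_1\cup\cS_2,\cS_3,\cS_4$ also gives $\Sigma_4=12(\alpha-\gamma)$. Thus $\alpha=\gamma$ and $\Sigma_3=0$, so $g$ is additive:
$$g(\cS)=\sum_{a\in\cS}h_{\cD}(a),\qquad\text{with }\sum_{a\in\cA}h_\cD(a)=0.$$

If $\gamma\ne0$, the subsets of $\cA$ alone contribute $2^k-k-1>2^{k-1}$ terms. Suppose then that $\gamma=0$. The value $\beta$ occurs only if there are two taxa $d,d'$ outside $\cA$. In that case, the same comparison with subtrees on $\cS,\cA\sm\cS,\{d\},\{d'\}$ gives $\frac29\beta+\frac26\beta=\beta$, so $\beta=0$. It follows that $c=0$, that $f$ vanishes on subsets of $\cA$, and that $f(\cS\cup\cD)=\sum_{a\in\cS}h_\cD(a)$ for all $\cS\subseteq\cA$ and all non-empty $\cD$.

A non-zero $h_\cD$ has at least two non-zero values. If it has exactly two, its terms are a multiple of \eqref{eq:adr}. If it has three or more, it contributes at least $\frac58 2^k$ terms, because at most three of the eight subset sums of three non-zero numbers can coincide \cite{E45}. Different sets $\cD$ contribute different terms, so both claims follow.
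\end{proof}

\section{Caterpillar subtrees}\label{sec:cat}

Suppose now that the species tree contains the caterpillar $(\cdots((a_1,a_2),a_3),\dots,a_k)$ on a proper clade $\cA$. Set $\cA_i=\{a_1,\dots,a_i\}$, and call the edge above $\cA$ its \emph{stem}. By the top of the stem, the coalescent has produced a forest of rooted binary trees on $\cA$. The \emph{degree} of a forest is its number of trees.

We work with formal real linear combinations $\nu$ of forests. The \emph{mass} $|\nu|$ is the sum of the coefficients, and $\nu$ has degree $h$ if it involves only forests of degree $h$. Let $U(\cA)$ be the span of the distributions of the forest, over all lengths of the stem and the edges below it.

Let $Q$ send a forest to the sum of the forests obtained by joining two of its trees. Let $M_0$ add $a_k$ as a one-leaf tree to a forest on $\cA_{k-1}$, and define
$$M_1=QM_0-M_0Q,\qquad M_2=QM_1-M_1Q.$$

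\begin{lem}\label{lem:U}
The space $U(\cA)$ is graded by degree, and it has an element of mass 1 in each degree $1,\dots,k$. For $k\ge2$ it equals $\sum_{l\ge0}Q^lM_0U(\cA_{k-1})$. In particular, $M_0,M_1,M_2$ map $U(\cA_{k-1})$ into $U(\cA)$.
\end{lem}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. The generator of the coalescent is $Q-\Delta$, where $\Delta$ multiplies elements of degree $h$ by $\binom h2$. Thus $U(\cA)$ is the span of the spaces $e^{t(Q-\Delta)}M_0U(\cA_{k-1})$ for $t>0$. This is the smallest $(Q-\Delta)$-invariant space containing the graded space $M_0U(\cA_{k-1})$. Since $\Delta$ is scalar in each degree, it is the stated sum, which is graded and $Q$-invariant. Applying powers of $Q$ to the forest of singletons gives elements of positive mass in all degrees.
\end{proof}

For a forest $\nu$ of degree $h$ and $\cS\subseteq\cA$, put $u_\nu(\cS)=x^jy^{h-j}$ if $\cS$ is the union of the leaf sets of $j\ge0$ trees of $\nu$, and $u_\nu(\cS)=0$ otherwise. Extend this linearly in $\nu$. We regard $u_\nu$ as a polynomial in $x,y$ whose coefficients are vectors indexed by the subsets of $\cA$. Counting pairs of trees inside and outside $\cS$ gives
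\begin{equation}\label{eq:Q}
u_{Q\nu}=\tfrac12(x\partial_x^2+y\partial_y^2)u_\nu.
\end{equation}
Taking commutators, for $\cS\subseteq\cA_{k-1}$ and $u=u_\nu(\cS)$ we obtain
\begin{equation}\label{eq:M}
\begin{array}{l|ccc}
&i=0&i=1&i=2\\\hline
u_{M_i\nu}(\cS\cup\{a_k\})&xu&x\partial_xu&\frac12x\partial_x^2u\\[2pt]
u_{M_i\nu}(\cS)&yu&y\partial_yu&\frac12y\partial_y^2u
\end{array}
\end{equation}

Let $W$ be the space of vectors $w$, indexed by the subsets of $\cA$, such that
\begin{equation}\label{eq:W}
\sum_{\cS\subseteq\cA_{i-2}}w(\cS\cup\{a_{i-1}\}\cup\cD)=\sum_{\cS\subseteq\cA_{i-2}}w(\cS\cup\{a_i\}\cup\cD)
\end{equation}
for $2\le i\le k$ and $\cD\subseteq\cA\sm\cA_i$. By Theorem \ref{thm:adr}, it contains the vector $\cS\mapsto\PP(\cS\cup\cC)$ whenever $\emptyset\ne\cC\subseteq\cX\sm\cA$. We write $[\cS]$ for the unit vector at $\cS$.

\begin{lem}\label{lem:W}
For $\nu\in U(\cA)$, all coefficients of $u_\nu$ lie in $W$. The space $W$ has dimension $2^{k-1}+1$. It has a basis consisting of $[\emptyset]$, $[\cA]$, and the vectors
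$$\delta_{i,\cD}=[\cD]-[\cD\cup\cA_{i-1}]-[\cD\cup\{a_i\}]+[\cD\cup\cA_i],$$
for $2\le i\le k$ and $\cD\subseteq\cA\sm\cA_i$.
\end{lem}

\begin{proof}
For $i=k$, Eq.~\eqref{eq:W} holds for $u_\nu$ whenever $\nu$ is a forest. Both sides are $0$ if $a_{k-1}$ and $a_k$ lie in one tree, and otherwise both are $xy(x+y)^{h-2}$, where $h$ is the degree. For $i<k$ it follows by induction from Lemma \ref{lem:U} and Eqs.~\eqref{eq:Q} and \eqref{eq:M}.

The $2^{k-1}-1$ equations \eqref{eq:W} are triangular, since every set in equation $(i,\cD)$ other than $\{a_i\}\cup\cD$ has an element of index less than $i$. This gives the dimension.

Neither $\emptyset$ nor $\cA$ occurs in any equation. The four sets of $\delta_{i,\cD}$ occur in no equation of index below $i$. For index $i$ they contribute equally to the two sides, and for larger index they cancel in pairs differing by $\cA_{i-1}$. Thus the listed vectors lie in $W$. Each proper subset containing $a_1$ equals $\cD\cup\cA_{i-1}$ for just one pair $(i,\cD)$. Restricted to the sets containing $a_1$, ordered by size, the vectors $\delta_{i,\cD}$ and $[\cA]$ are therefore triangular, while $[\emptyset]$ restricts to zero. Hence the listed vectors are independent.
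\end{proof}

We single out four linear functionals on $W$:
$$v_0(w)=w(\emptyset),\quad v_1(w)=w(\cA),\quad \ell_0(w)=\sum_{\cS\not\ni a_1}w(\cS),\quad \ell_1(w)=\sum_{\cS\ni a_1}w(\cS).$$
If $\nu$ has degree $h$, their values on $u_\nu$ are, in order,
\begin{equation}\label{eq:four}
|\nu|\,y^h,\qquad|\nu|\,x^h,\qquad|\nu|\,y(x+y)^{h-1},\qquad|\nu|\,x(x+y)^{h-1}.
\end{equation}
Say that a function $f$ on the subsets of $\cA$ \emph{represents} the functional $w\mapsto\sum f(\cS)w(\cS)$ on $W$. Its \emph{length} is its number of non-zero values.

\begin{prop}\label{prop:fib}
Every representative of $\alpha\ell_0+\beta\ell_1$ has length at least $F_{k+1}$ if $(\alpha,\beta)\ne(0,0)$, and at least $F_{k+2}$ if $\alpha\beta>0$. The first bound is attained when exactly one of $\alpha,\beta$ is zero, and the second whenever $\alpha\beta>0$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:W}, $f$ represents $\alpha\ell_0+\beta\ell_1$ exactly when $f(\emptyset)=\alpha$, $f(\cA)=\beta$, and $f$ annihilates every $\delta_{i,\cD}$. Say then that $f$ has \emph{type} $(\alpha,\beta)$. The claims are clear for $k=1$.

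For $k\ge2$, split $f$ into its two halves $\cS\mapsto f(\cS)$ and $\cS\mapsto f(\cS\cup\{a_k\})$, defined for $\cS\subseteq\cA_{k-1}$. Then $f$ has type $(\alpha,\beta)$ if, and only if, the halves have types
$$(\alpha,\beta')\quad\text{and}\quad(\alpha',\beta),\qquad\text{with }\alpha'+\beta'=\alpha+\beta.$$

Suppose $\alpha\beta>0$. Both halves have non-zero type, and at least one of $\alpha',\beta'$ has the sign of $\alpha$ and $\beta$. By induction, the length is at least $F_k+F_{k+1}=F_{k+2}$. The choice $\beta'=0$ attains this.

Now suppose only that $(\alpha,\beta)\ne(0,0)$. If both halves have non-zero type, the length is at least $2F_k\ge F_{k+1}$. Otherwise the types are $(\alpha,\alpha)$ and $(0,0)$, or $(0,0)$ and $(\beta,\beta)$, and the least possible length is $F_{k+1}$. These two choices are available when $\beta=0$ and when $\alpha=0$, respectively.
\end{proof}

\begin{example}
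Take $a=a_{k-1}$ and $b=a_k$ in \eqref{eq:adr}, with $k\ge3$. Each of the two sums is the functional $\ell_0+\ell_1$ for the caterpillar $\cA_{k-2}$, so the invariant can be rewritten with $2F_k$ terms. For the topology $(((((a,b),c),d),e),z)$, its 16 terms become 10:
\begin{multline*}
\PP(dz)+\PP(adz)+2\PP(cdz)+3\PP(bcdz)+\PP(abcdz)\\
=\PP(ez)+\PP(aez)+2\PP(cez)+3\PP(bcez)+\PP(abcez).
\end{multline*}
\end{example}

To turn Proposition \ref{prop:fib} into a lower bound for the coalescent, we need to realize many vectors of $W$ using few lineages. Let $W^\circ\subseteq W$ be the common kernel of $v_0,v_1,\ell_0,\ell_1$, and put $w^*(\cS)=w(\cA\sm\cS)$. This involution preserves $W$ and $W^\circ$. Each is therefore the direct sum of its \emph{symmetric} part, where $w^*=w$, and its \emph{antisymmetric} part, where $w^*=-w$.

\begin{lem}\label{lem:real}
Let $w\in W^\circ$. If $w$ is symmetric, there is $\nu\in U(\cA)$ of degree 2 and mass 0 with $u_\nu=xy\,w$. If $w$ is antisymmetric, there is $\nu\in U(\cA)$ of degree 3 and mass 0 with
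$$u_\nu=xy(y-x)\,w+xy(x+y)\,w'$$
for some symmetric $w'\in W^\circ$.
\end{lem}

\begin{proof}
Let $W'\subseteq W$ be the common kernel of $v_0,v_1$, which has dimension $2^{k-1}-1$. For $\nu\in U(\cA)$ of degree 2, let $s_\nu$ be the coefficient of $xy$ in $u_\nu$. For $\rho\in U(\cA)$ of degree 3, let $t_\rho$ be the coefficient of $xy^2$ in $u_\rho$, so that $t_\rho^*$ is the coefficient of $x^2y$. These vectors lie in $W'$, and $s_\nu$ is symmetric. Let $d_k$ be the sum of the ranks of the maps $\nu\mapsto s_\nu$ and $\rho\mapsto t_\rho-t^*_\rho$. We claim that $d_k\ge2d_{k-1}+1$.

Let $\nu$ and $\rho$ range over complements to the kernels of these two maps for $\cA_{k-1}$, so that the pairs $(\nu,\rho)$ form a space of dimension $d_{k-1}$. Record a vector $w$ for $\cA$ by the pair $\big(w(\cS\cup\{a_k\}),w(\cS)\big)$, viewed as functions of $\emptyset\ne\cS\subsetneq\cA_{k-1}$.

By \eqref{eq:M}, the coefficient of $xy$ for $M_1\nu+M_2\rho$ is recorded as $(s_\nu+t^*_\rho,\,s_\nu+t_\rho)$. If this vanishes then $t_\rho=t_\rho^*$, so $\rho=0$, and then $\nu=0$. Applying $M_0$ to an element of degree 1 and mass 1 gives the further coefficient $[\cA_{k-1}]+[\{a_k\}]$, which is non-zero but is recorded as $(0,0)$. The first map for $\cA$ thus has rank at least $d_{k-1}+1$.

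The coefficients of $xy^2$ and $x^2y$ for $M_0\nu+M_1\rho$ are recorded as $(t_\rho,\,s_\nu+2t_\rho)$ and $(s_\nu+2t^*_\rho,\,t^*_\rho)$. If these agree then $3(t_\rho-t^*_\rho)=0$, and again $\rho=0$ and $\nu=0$. The second map thus has rank at least $d_{k-1}$, which proves the claim.

Since $d_1=0$, we have $d_k\ge\dim W'$. The two maps are therefore onto the symmetric and antisymmetric parts of $W'$. Given $w\in W^\circ$, choose $\nu$ with $s_\nu=w$ in the symmetric case, and $\rho$ with $t_\rho-t_\rho^*=2w$ in the antisymmetric case. By \eqref{eq:four}, $|\nu|=\ell_1(s_\nu)=0$ and $|\rho|=\ell_1(t^*_\rho-t_\rho)=0$. So no pure power of $x$ or $y$ occurs in $u_\nu$ or $u_\rho$, and all their coefficients lie in $W^\circ$. In the second case take $w'=(t_\rho+t^*_\rho)/2$.
\end{proof}

\section{Short invariants do not resolve a polytomy of caterpillars}\label{sec:main}

Partition $\cX$ into \emph{blocks} $\cB_1,\dots,\cB_r$, with $r\ge3$, and choose a caterpillar on each. Let $\tau$ be the topology in which their stems meet at the root. A \emph{resolution} of $\tau$ is any of the $(2r-3)!!$ topologies obtained by replacing the root with a rooted binary tree on the blocks.

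\begin{thm}\label{thm:main}
For each $r\ge3$ there is a constant $k_0(r)$ with the following property. Suppose that
\begin{equation}\label{eq:sizes}
k_0(r)\le|\cB_1|\le k=|\cB_2|\le\dots\le|\cB_r|\le k+1.
\end{equation}
Then every linear invariant of $\tau$ of length at most $F_{k+1}-3$ is an invariant of every resolution of $\tau$.
\end{thm}

The root population enters the proof through a linear map $\Phi$ on polynomials divisible by $xy$, defined by $\Phi(x^jy^l)=p(j,j+l)$. We need the following facts, which are proved in the Appendix.

\begin{lem}\label{lem:ind}
Let $d\ge1$, and let $G=(xy)^i(y-x)^e$ with $i\ge1$ and $e\ge0$.
\begin{enumerate}
\item[(a)] The $2d$ rational functions of $m$ given by $p(j,m)$ and $p(m-j,m)$, $1\le j\le d$, are linearly independent. A non-zero combination of them has at most $2d+1$ zeros. A non-zero combination of the $p(j,m)$ alone has at most $d-1$.
\item[(b)] $\Phi(G)>0$.
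\item[(c)] There is $h_0=h_0(G)$ such that, for real $c_0,\dots,c_3$, if
$$\Phi\Big(G\cdot\big(c_0y^h+c_1x^h+(c_2x+c_3y)(x+y)^{h-1}\big)\Big)=0$$
for $1\le h\le h_0$, then $c_0=c_1=c_2=c_3=0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $k_0(r)$ to be at least $8r$, and at least $h_0\big((xy)^{r-1}(y-x)^e\big)$ for $0\le e<r$. Write $W_i$ and $W_i^\circ$ for the spaces of Section \ref{sec:cat} belonging to $\cB_i$. Let $L=c+\sum f(\cS)\PP(\cS)$ be an invariant of $\tau$ of length at most $F_{k+1}-3$.

Call a non-trivial set \emph{mixed} if it is contained in no block. Define a multilinear form on $W_1\times\dots\times W_r$ by
$$\Lambda(w_1,\dots,w_r)=\sum_{\cS\text{ mixed}}f(\cS)\prod_iw_i(\cS\cap\cB_i),$$
and extend it to vectors with polynomial entries. For a forest $\nu$ of degree $h$ on $\cB_i$, let $\mu_{i1}(\nu)$ be the sum of $f$ over the clades already present in $\nu$. For $j\ge2$, let $\mu_{ij}(\nu)$ be the sum of $f$ over all unions of the leaf sets of $j$ trees of $\nu$. Extend these linearly and set
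$$g_i(\nu;m)=\sum_{j=1}^h\mu_{ij}(\nu)\,p(j,m).$$
Since $p(1,m)=1$, this is the conditional contribution to $L$ of the subsets of $\cB_i$ when $m$ lineages enter the root population.

The forests on the blocks are independent, and their distributions involve disjoint sets of edge lengths. Hence the conditional value of $L$ given the forests, extended multilinearly, vanishes on $U(\cB_1)\times\dots\times U(\cB_r)$. For $\nu_i\in U(\cB_i)$ of degree $h_i$, and $m=\sum h_i$, this says
\begin{equation}\label{eq:key}
c\prod_i|\nu_i|+\sum_ig_i(\nu_i;m)\prod_{l\ne i}|\nu_l|+\Phi\big(\Lambda(u_{\nu_1},\dots,u_{\nu_r})\big)=0.
\end{equation}

\smallskip
\noindent\emph{Step 1: $\Lambda=0$.}
We show, by downward induction on $|I|$ for $I\subseteq\{1,\dots,r\}$, that $\Lambda(w_1,\dots,w_r)=0$ whenever $w_i\in W_i^\circ$ for all $i\in I$. The case $I=\emptyset$ is our goal. For a given $I$, we may assume that each $w_i$ with $i\in I$ is symmetric or antisymmetric, and we use a second induction on the number $e$ of antisymmetric ones. Fix these vectors, and let $\Lambda_I$ be the resulting form in the arguments $i\notin I$.

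By the first induction, $\Lambda_I$ annihilates $W_i^\circ$ in each argument. It is therefore a combination of products of the functionals $v_0,v_1,\ell_0,\ell_1$. For $i\ge2$, only $v_0$ and $v_1$ are needed. To see this, fix all other arguments. The resulting functional on $W_i$ has a representative supported on the sets $\cS\cap\cB_i$ with $f(\cS)\ne0$. Changing its values at $\emptyset$ and $\cB_i$ gives a representative of a combination of $\ell_0,\ell_1$, of length less than $F_{k+1}$. By Proposition \ref{prop:fib}, that combination is zero.

For $i\in I$, let $\nu_i$ be the element of mass 0 associated to $w_i$ by Lemma \ref{lem:real}. For $i\notin I$, let $\nu_i$ have mass 1 and a degree $h_i$ that we are free to choose. Terms involving the vectors $w'$ of that lemma vanish by the second induction. With $G=(xy)^{|I|}(y-x)^e$, Eq.~\eqref{eq:four} then gives
\begin{equation}\label{eq:exp}
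\Lambda(u_{\nu_1},\dots,u_{\nu_r})=G\sum_zC_z\prod_{i\notin I}z_i^{h_i-1}.
\end{equation}
Here $z=(z_i)_{i\notin I}$, with $z_1\in\{x,y,x+y\}$ and $z_i\in\{x,y\}$ for $i\ge2$. The values $y$ and $x$ correspond to $v_0$ and $v_1$, and $x+y$ to the pair $\ell_0,\ell_1$. The polynomial $C_z$ does not depend on the degrees, and it vanishes only if the corresponding coefficients of $\Lambda_I$ do. By the Vandermonde determinant, the products $\prod z_i^{h_i-1}$, as functions of degrees in $\{1,2,3\}$, are linearly independent over the field $\R(x,y)$.

If $|I|\ge2$, only the last term of \eqref{eq:key} is present. Thus $\Lambda_I=0$ by Lemma \ref{lem:ind}(b) when $I=\{1,\dots,r\}$, and by Lemma \ref{lem:ind}(c) when $I=\{2,\dots,r\}$.

In every other case there is some $q\ge2$ outside $I$. Fix the $\nu_i$ for $i\ne q$, with degrees at most 4, and let $d\le4(r-1)$ be the sum of these degrees. Write \eqref{eq:exp} as $R_0y^{h_q}+R_1x^{h_q}$, where $R_0$ and $R_1$ are obtained by putting $[\emptyset]$ and $[\cB_q]$ in the $q$th argument of $\Lambda$. These polynomials are homogeneous of degree $d$. Since neither $\emptyset$ nor $\cX$ is mixed, $x$ divides $R_0$ and $y$ divides $R_1$. The last term of \eqref{eq:key} is then
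\begin{equation}\label{eq:R}
\sum_{j=1}^dR_{0j}\,p(j,m)+\sum_{j=1}^dR_{1j}\,p(m-j,m),
\end{equation}
where $R_{0j}$ is the coefficient of $x^jy^{d-j}$ in $R_0$, and $R_{1j}$ is that of $x^{d-j}y^j$ in $R_1$. As $h_q$ varies, $m$ takes at least $8r>2d+1$ values, so Lemma \ref{lem:ind}(a) lets us compare coefficients. There are three cases.

\emph{Case $|I|\ge2$.} Expression \eqref{eq:R} vanishes, so $R_0=R_1=0$ for all choices of the other degrees. Hence every $C_z$ is zero.

\emph{Case $I=\{i\}$.} The only other term of \eqref{eq:key} is $g_i(\nu_i;m)$. It is a combination of $p(1,m)$ and $p(2,m)$, because $x^3$ does not occur in $u_{\nu_i}$. Thus $R_1=0$, and $R_0$ has degree at most 2 in $x$. The first fact gives $C_z=0$ whenever $z_q=x$. This holds for every $q\ge2$ outside $I$, so $\Lambda_I$ involves only $v_0$ in those arguments.

If $i\ne1$, take $h_1=4$. Then $R_0$ is the product of $G$, a power of $y$, and a polynomial
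$$c_0y^4+c_1x^4+(c_2x+c_3y)(x+y)^3,$$
where $c_0,\dots,c_3$ are the remaining coefficients of $\Lambda_I$. This polynomial must have degree at most 1 in $x$. Its coefficients of $x^4,x^3y,x^2y^2$ are $c_1+c_2$, $3c_2+c_3$, $3c_2+3c_3$, so $c_1=c_2=c_3=0$.

Whether or not $i=1$, we conclude that $\Lambda_I$ is a multiple of the product of the functionals $v_0$. The multiplier is $\Lambda_I([\emptyset],\dots,[\emptyset])$, which is zero because no subset of $\cB_i$ is mixed.

\emph{Case $I=\emptyset$.} Subtract the instances of \eqref{eq:key} for two choices of $(\nu_i)_{i\ne q}$ with the same $d$, using the same $\nu_q$. The terms $g_q$ cancel, and the other $g_i$ are combinations of the $p(j,m)$ with $j\le d$. So $R_1$ is the same for both choices. In particular, raising $h_i$ by one has the same effect on $R_1$ as raising $h_l$ by one, for any $i,l\ne q$. That is,
$$\sum_{z:\,z_q=x}C_z\,(z_i-z_l)\prod_{j\ne q}z_j^{h_j-1}=0$$
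for all degrees in $\{1,2,3\}$. A term with $z_q=x$ can therefore be non-zero only if all other $z_i$ are equal. Since $r\ge3$, their common value is $x$ or $y$. The coefficients of these two terms in $\Lambda$ are its values at the unit vectors describing $\cX$ and $\cB_q$. Both are zero, as neither set is mixed. This holds for all $q\ge2$, so
$$\Lambda(w_1,\dots,w_r)=\Lambda(w_1,[\emptyset],\dots,[\emptyset])\prod_{q\ge2}v_0(w_q)=0.$$

\smallskip
\noindent\emph{Step 2: the $g_i$ are constant.}
From now on, all elements of the $U(\cB_i)$ have mass 1 and a single degree. Eq.~\eqref{eq:key} has become $c+\sum_ig_i(\nu_i;m)=0$. Take distinct $i,l<r$. Choose $\nu,\nu'\in U(\cB_i)$ with $\deg\nu=\deg\nu'+1$, and $\rho,\rho'\in U(\cB_l)$ with $\deg\rho=\deg\rho'+1$. Comparing the choices $(\nu,\rho')$ and $(\nu',\rho)$ gives
$$g_i(\nu;m)-g_i(\nu';m)=g_l(\rho;m)-g_l(\rho';m).$$
Varying $h_r$ gives this for $|\cB_r|$ values of $m$. Both sides involve only $p(j,m)$ with $j\le|\cB_r|$, so by Lemma \ref{lem:ind}(a) they agree identically. All these differences therefore equal a single function $\theta(m)$. Taking degrees 2 and 1 shows that $\theta$ is a combination of $p(1,m)$ and $p(2,m)$. For $i<r$ we now have
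$$g_i(\nu;m)=\kappa_i+(\deg\nu-1)\,\theta(m),$$
with constants $\kappa_i$.

Fixing $\nu_r$ of degree 1 shows that $(m-r)\theta(m)$ has the same value at $m=r,r+1,r+2$. So $\theta$ has two zeros, and $\theta=0$. Next fix any $\nu_r$ and vary the other degrees. Then $g_r(\nu_r;m)$ equals $\kappa_r:=-c-\sum_{i<r}\kappa_i$ for at least $|\cB_1|+k-1\ge|\cB_r|$ values of $m$, and hence identically. For every $i$, we conclude that $\mu_{i1}(\nu)=\kappa_i$ and that $\mu_{ij}(\nu)=0$ for $j\ge2$.

\smallskip
\noindent\emph{Step 3: evaluating $L$ on a resolution.}
Give a resolution any edge lengths, and condition on the numbers $h_1,\dots,h_r$ of lineages leaving the stems. The forests remain independent. By Lemma \ref{lem:U}, their conditional distributions $\nu_i$ lie in $U(\cB_i)$. By exchangeability, the probability that a specified collection of these lineages forms a clade depends only on the numbers $j_1,\dots,j_r$ taken from the blocks.

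The mixed sets therefore contribute to $L$ a linear combination of values of $\Lambda$ on coefficients of the $u_{\nu_i}$. This is zero by Lemma \ref{lem:W} and Step 1. The subsets of $\cB_i$ contribute $\mu_{i1}(\nu_i)$ plus a combination of the $\mu_{ij}(\nu_i)$ with $j\ge2$, which is $\kappa_i$ by Step 2. Thus $L=c+\sum_i\kappa_i=0$.
\end{proof}

For three blocks, the first of bounded size, the bound of Theorem \ref{thm:main} has the right order.

\begin{prop}\label{prop:upper}
Let $r=3$ and $k=|\cB_2|$. There is an invariant of $\tau$, of length at most $2F_{|\cB_1|+1}F_{k+1}$, which for all edge lengths is zero on the resolution with clade $\cB_1\cup\cB_2$, positive on that with clade $\cB_1\cup\cB_3$, and negative on that with clade $\cB_2\cup\cB_3$.
\end{prop}

\begin{proof}
Consider the form \eqref{eq:adr} with $\cA=\cB_1\cup\cB_2$ and $\cC=\cB_3$, where $a$ and $b$ are the first leaves of the caterpillars on $\cB_1$ and $\cB_2$. It is $\ell_1\otimes\ell_0-\ell_0\otimes\ell_1$ applied to the array $\PP(\cS_1\cup\cS_2\cup\cB_3)$, with $\cS_i\subseteq\cB_i$. On $\tau$ and on each resolution, this array lies in $W_1\otimes W_2$ by Theorem \ref{thm:adr}. Substituting the shortest representatives from Proposition \ref{prop:fib} gives a form of the stated length with the same values on these trees.

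The form vanishes on the first resolution by Theorem \ref{thm:adr}, and so on $\tau$ by continuity. In general it equals the expected number of clades containing $\cB_3$ and $a$ but not $b$, minus the same quantity with $a$ and $b$ interchanged. On the second resolution, condition on the forest entering the root population. If the tree containing $a$ has no leaf in $\cB_3$, exchanging it with the tree containing $b$ shows that the two expectations agree. Otherwise, every clade containing $\cB_3$ and $b$ also contains $a$. The second count is then zero, while the first has positive expectation. This case has positive probability, so the form is positive. The third resolution is symmetric.
\end{proof}

\section{Consequences for species tree inference}\label{sec:inf}

\begin{defn}
A \emph{linear method of length $s$} on $\cX$ consists of a finite list of linear forms of length at most $s$, tolerances $\epsilon_N\ge0$ tending to 0, and a decision rule. Given $N$ independent gene trees, each form is evaluated at the observed clade frequencies. The method records whether the value is above $\epsilon_N$, below $-\epsilon_N$, or neither. The rule, which may be random, outputs a tree using only $N$ and this record.
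\end{defn}

There is no bound on the number of forms or on the complexity of the rule, so a method may use the outcomes of some tests to decide which others to consult. Majority-rule consensus has length 1. Greedy consensus with any cutoff has length 2, as does every method that uses only the ranking of the clade frequencies. Choosing the binary tree with the largest sum of clade frequencies has length $2n-4$.

\begin{thm}\label{thm:method}
Assume \eqref{eq:sizes}. Fix a linear method of length at most $F_{k+1}-3$, and let $\eta>0$. Each resolution of $\tau$ has a non-empty open set of edge lengths with the following property. For any two species trees chosen from these sets, and all sufficiently large $N$, the two distributions of the output are within $\eta$ in total variation.
\end{thm}

\begin{proof}
A form that is not an invariant of $\tau$ vanishes only on a measure-zero set of edge lengths for $\tau$. Choose a tree $\sigma_0$ with topology $\tau$ on which all such forms in the list are non-zero. Let $\sigma$ be a resolution whose new edges are short and whose other edge lengths are close to those of $\sigma_0$. These forms have the same signs on $\sigma$ as on $\sigma_0$. With probability tending to 1, their entries in the record are those signs.

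Let $Z(T)$ be the vector of values of the remaining forms on a single gene tree $T$. It has mean zero under $\sigma_0$, and by Theorem \ref{thm:main} also under $\sigma$. Let $V$ be the span of the $Z(T)$ over all binary $T$. We may assume $V\ne0$. Every $T$ has positive probability and the mean is zero, so the covariance of $Z$ is non-singular on $V$ under both trees. It also varies continuously with the edge lengths. Thus, for $\sigma$ close enough to $\sigma_0$, the centered Gaussian distributions on $V$ with these two covariances are within $\eta/3$ in total variation.

Each of the finitely many possible records for these forms is the event that $N^{-1/2}\sum_{i=1}^NZ(T_i)$ lies in a certain convex set, which may depend on $N$. For independent, identically distributed vectors with non-singular covariance, the central limit theorem holds uniformly over convex Borel sets \cite{RR}. For large $N$, the records under $\sigma$ and $\sigma_0$ are therefore within $\eta/2$ in total variation. The same holds for the outputs, and the triangle inequality completes the proof.
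\end{proof}

\begin{cor}\label{cor:method}
\begin{enumerate}
\item[(a)] For all large $n$ there are three binary topologies on $n$ taxa such that the least length of a linear method consistent on all three, for all edge lengths, is $\Theta(\varphi^{n/2})$. In particular, a linear method consistent on all binary species trees has length $\Omega(\varphi^{n/2})$.
\item[(b)] Consider linear methods on $n$ taxa of length $2^{o(n)}$, and let $\delta>0$. For all large $n$, there is a binary species tree on which, for infinitely many $N$, the expected proportion of correct rooted triples in the output is less than $1/3+\delta$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), take $r=3$, $|\cB_1|=k_0(3)$, and $k=\lfloor(n-k_0(3))/2\rfloor$. By Theorem \ref{thm:method}, a consistent method has length at least $F_{k+1}-2$. The single form of Proposition \ref{prop:upper} has length $O(F_{k+1})$, and with $\epsilon_N=N^{-1/3}$ it gives a consistent method.

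For (b), fix $r\ge3$ with $3/r<\delta/2$, and take blocks whose sizes differ by at most one. For large $n$, Theorem \ref{thm:method} applies with $\eta=\delta/2$. At most a proportion $3/r$ of the sets of three taxa have two members in one block. On each other set, a uniformly random resolution displays each rooted triple with probability $1/3$. Averaged over the resolutions, the expected proportion of correct triples is thus at most $1/3+3/r+\eta$ for all large $N$. Some resolution meets this bound for infinitely many $N$.
\end{proof}

Finally, we allow edge lengths to vary between loci. A \emph{mixture on $\psi$} is a finite convex combination of the gene tree distributions of species trees with topology $\psi$. For mixtures, the restriction to linear methods can be dropped.

\begin{thm}\label{thm:mix}
Assume \eqref{eq:sizes}. There is a vector $P$ of clade probabilities with the following property. For every family $\mathcal F$ of at most $F_{k+1}-3$ non-trivial sets, and every resolution $\psi$ of $\tau$, some mixture on $\psi$ has clade probabilities equal to $P$ on $\mathcal F$.

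Consequently, a deterministic procedure that adaptively requests exact clade probabilities, and finds the topology of every mixture on a binary $n$-taxon tree, makes $\Omega(\varphi^{n/2})$ requests in the worst case.
\end{thm}

\begin{proof}
Let $K_\psi$ and $K_\tau$ be the convex sets of clade probability vectors of mixtures on $\psi$ and on $\tau$. Choose $P$ in the relative interior of $K_\tau$, and let $\pi$ be the projection to the coordinates in $\mathcal F$. An affine function vanishing on $\pi K_\tau$ is an invariant of $\tau$ of length at most $|\mathcal F|$. By Theorem \ref{thm:main}, it vanishes on $\pi K_\psi$. Shrinking the new edges shows that $\pi K_\tau$ lies in the closure of $\pi K_\psi$. The two projections therefore have the same affine hull.

Linear maps preserve relative interiors of convex sets, and a convex set has the same relative interior as its closure \cite[Theorems 6.6 and 6.3]{Rock}. So $\pi P$ is relatively interior to $\pi K_\tau$, hence to the closure of $\pi K_\psi$, and hence lies in $\pi K_\psi$.

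For the last claim, use the blocks from the proof of Corollary \ref{cor:method}(a), and answer each request according to $P$. After at most $F_{k+1}-3$ requests, the answers are still those of a mixture on each of the three resolutions.
\end{proof}

\section{Discussion}

The exponential length of the invariants of \cite{ADR11} is forced by the model. The hybrid approach suggested there does not escape it. If a linear method combines comparisons of clade frequencies with tests of the forms \eqref{eq:adr}, then to be consistent on all binary trees it must test candidate clades of at least $\frac12n\log_2\varphi-O(1)$ taxa, or roughly $0.347n$.

In the other direction, length $2^{n-2}$ always suffices. By \cite[Theorem 3.2 and Section 5]{ADR13}, the form
$$\sum_{\cS\subseteq\cX\sm\{a,b,c\}}\big(\PP(\cS\cup\{a,c\})-\PP(\cS\cup\{b,c\})\big)$$
is zero, positive, or negative according as a binary species tree displays $((a,b),c)$, $((a,c),b)$, or $((b,c),a)$. These signs are preserved by mixtures, so the obstruction in Theorem \ref{thm:mix} disappears when all clade probabilities are available. The least length of a linear method consistent on all binary trees is thus $2^{\Theta(n)}$. We have found its exact order only for the three trees of Corollary \ref{cor:method}(a). For all trees, the base of the exponential lies between $\sqrt\varphi\approx1.272$ and 2, and we have not determined it.

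These results do not bound running time or the number of loci. A sample of $N$ gene trees contains at most $N(n-2)$ non-trivial clades, and STAR evaluates its long forms quickly by summing over those that occur. Nor do the results exclude non-linear methods that use few clades when all loci share the same edge lengths. Theorem \ref{thm:mix} shows that any such method must depend on that assumption, whereas comparisons of rooted triple probabilities do not.

\appendix

\section{Clade probabilities in the root population}

\begin{proof}[Proof of Lemma \ref{lem:ind}]
(a) From Eq.~\eqref{eq:p},
$$p(j,m)=\frac{2\,(j-1)!}{(j+1)\prod_{l=1}^{j-1}(m-l)},\qquad
p(m-j,m)=\frac{2\,j!}{(m-j+1)\prod_{l=1}^{j}(m-l)}.$$
For $j\ge2$, the function $p(m-j,m)$ is the only one with a double pole at $m=j-1$. Only $p(m-1,m)$ has a pole at 0. The $p(j,m)$ have distinct orders at infinity. This proves independence. Multiplying a combination by $m\prod_{l=1}^d(m-l)^2$ gives a polynomial of degree at most $2d+1$. For a combination of the $p(j,m)$ alone, multiplying by $\prod_{l=1}^{d-1}(m-l)$ gives one of degree at most $d-1$.

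(b) Let $\Omega$ be the triangle $x,y>0$, $x+y<1$. For $j,l\ge1$,
$$\iint_\Omega\frac{x^jy^l}{(1-y)^2}\,dx\,dy=\frac{(j-1)!\,l!}{(j+1)\,(j+l)!}=\frac{p(j,j+l)}{2(j+l)}.$$
Hence, for homogeneous $R$ divisible by $xy$,
\begin{equation}\label{eq:int}
\Phi(R)=2\deg(R)\iint_\Omega\frac{R(x,y)}{(1-y)^2}\,dx\,dy.
\end{equation}
For even $e$, the integrand for $G$ is positive almost everywhere. For odd $e$, pairing $(x,y)$ with $(y,x)$ gives the integral of $G\cdot\big((1-y)^{-2}-(1-x)^{-2}\big)$ over the part of $\Omega$ with $y>x$, which is again positive.

(c) It suffices to prove the claim when the equation holds for all $h\ge1$, since a decreasing chain of subspaces of $\R^4$ stabilizes. Put $H=G\cdot(c_2x+c_3y)$. Apply \eqref{eq:int}, taking $z=y$, $z=x$, and $z=x+y$ in the three terms. The hypothesis becomes $\int_0^1z^{h-1}\omega(z)\,dz=0$ for all $h\ge1$, where
\begin{multline*}
\omega(z)=\frac{c_0z}{(1-z)^2}\int_0^{1-z}G(x,z)\,dx+c_1z\int_0^{1-z}\frac{G(z,y)}{(1-y)^2}\,dy\\
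+\int_0^z\frac{H(z-y,y)}{(1-y)^2}\,dy.
\end{multline*}
This function is continuous and integrable on $(0,1)$. All its moments vanish, so $\omega=0$. Expanding the last two numerators in powers of $1-y$ gives
\begin{multline*}
\omega(z)=(\text{a rational function})+c_1z\,(\partial_yG)(z,1)\log z\\
+(\partial_yH-\partial_xH)(z-1,1)\log(1-z).
\end{multline*}
The functions $1$, $\log z$, and $\log(1-z)$ are linearly independent over $\R(z)$, so both logarithmic terms vanish. Since $\partial_yG$ is a non-zero homogeneous polynomial, $c_1=0$. By homogeneity we also have $\partial_yH=\partial_xH$, so $H$ is a polynomial in $x+y$. As $x$ divides $H$, this forces $H=0$, and so $c_2=c_3=0$. Finally, $\int_0^{1-z}G(x,z)\,dx>0$ for $1/2<z<1$, so $c_0=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADR11} E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes. Determining species tree topologies from clade probabilities under the coalescent. \emph{J. Theor. Biol.}, 289:96--106, 2011. arXiv:1103.0375.

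\bibitem{ADR13} E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes. Species tree inference by the STAR method and its generalizations. \emph{J. Comput. Biol.}, 20:50--61, 2013. arXiv:1204.4413.

\bibitem{ADR18} E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes. Split probabilities and species tree inference under the multispecies coalescent model. \emph{Bull. Math. Biol.}, 80:64--103, 2018. arXiv:1704.04268.

\bibitem{DDBR} J.~H. Degnan, M. DeGiorgio, D. Bryant, and N.~A. Rosenberg. Properties of consensus methods for inferring species trees from gene trees. \emph{Syst. Biol.}, 58:35--54, 2009.

\bibitem{DS} J.~H. Degnan and L.~A. Salter. Gene tree distributions under the coalescent process. \emph{Evolution}, 59:24--37, 2005.

\bibitem{E45} P. Erd\H os. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{LYPE} L. Liu, L. Yu, D.~K. Pearl, and S.~V. Edwards. Estimating species phylogenies using coalescence times among sequences. \emph{Syst. Biol.}, 58:468--477, 2009.

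\bibitem{MS} F.~A. Matsen and M. Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. \emph{Syst. Biol.}, 56:767--775, 2007.

\bibitem{RR} R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33:659--680, 1962.

\bibitem{RY} B. Rannala and Z. Yang. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. \emph{Genetics}, 164:1645--1656, 2003.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{R03} N.~A. Rosenberg. The shapes of neutral gene genealogies in two species: probabilities of monophyly, paraphyly, and polyphyly in a coalescent model. \emph{Evolution}, 57:1465--1477, 2003.

\bibitem{SV} D. \v Stefankovi\v c and E. Vigoda. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. \emph{J. Comput. Biol.}, 14:156--189, 2007. arXiv:q-bio/0609038.

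\bibitem{ZDS} S. Zhu, J.~H. Degnan, and M. Steel. Clades, clans, and reciprocal monophyly under neutral evolutionary models. \emph{Theor. Popul. Biol.}, 79:220--227, 2011. arXiv:1101.1311.

\end{thebibliography}

\end{document}
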